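\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title{A short proof of adaptive concentration of the fractional posterior in sparse linear regression with random design and unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mai's concentration theorem for the fractional posterior in sparse linear regression with random design and unknown error variance. The key step is a lower bound on the normalizing constant of the posterior that holds for every data set and does not involve the noise. The theorem and its counterpart in expectation then follow together from the inequalities of Jensen and Markov. The constant in the rate does not depend on the fractional power, and the covariates need only a second moment. In particular, the proof covers designs for which the log-likelihood ratio has infinite variance. Such designs are allowed by the original statement but not by its proof.
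\end{abstract}

\tableofcontents

\section{Introduction}

We consider independent observations from the linear model
\[
Y_i=X_i^\top\theta_0+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma_0^2),\qquad i=1,\dots,n,
\]
with random covariates $X_i\in\mathbb R^d$ and $d>n$. Both $\theta_0$ and $\sigma_0$ are unknown, and $\theta_0$ has $s^*$ nonzero entries. Mai \cite[Theorem 3.2]{mai} puts a scaled Student prior on the coefficients and an inverse-gamma prior on the variance. His main theorem says that the fractional posterior concentrates in R\'enyi divergence at the rate $s^*/n$, up to a logarithmic factor, without knowledge of $s^*$. The purpose of this paper is to prove that theorem directly.

The theory of fractional posteriors goes back to \cite{walker,zhang} and was developed in \cite{bpy,ar}. It rests on the identity \eqref{eq_identity} below, combined with Markov's inequality, and we use these in the same way. The remaining work is to bound the normalizing constant from below. The usual method fixes a distribution near the truth, bounds the mean and variance of the log-likelihood ratio averaged over it, and applies Chebyshev's inequality. The high-probability bounds of \cite{ka} also need second or exponential moments of this ratio. The random-design result of \cite{nwa} uses a known variance and sup-norm neighborhoods of the regression function, which do not suit unbounded covariates.

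The proof in \cite{mai} follows the usual method. It invokes \cite[Theorem 2.4]{ar}, which relies on a PAC-Bayes inequality and the Donsker--Varadhan formula. It checks the hypotheses with six lemmas, three of them imported from other papers.

We instead fix the data and exhibit one set of parameters on which the likelihood is large at every point. The coefficients are restricted to a half-space on which the noise can only improve the fit. By symmetry, this costs a factor of two. The variance is placed above $\sigma_0^2$, by an amount proportional to the size of the observed design. The noise then drops out of the bound, and the design enters through its norm rather than its squared norm. There is no auxiliary distribution, no variational formula, no variance of a log-likelihood ratio, and no second-order expansion in $\sigma$. The argument also closes a gap in the original proof, described in Remark \ref{rmk_gap}.

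Several ingredients have earlier sources. Shifting the Student prior to $\theta_0$, at the price $4\sum_j\log(1+|\theta_{0,j}|/\tau)$, is due to Dalalyan and Tsybakov \cite{dt}. Castillo, Schmidt-Hieber and van der Vaart \cite{csv} use a shift and symmetry to obtain a noise-free bound on the normalizing constant, for fixed design and known variance. Keeping $\sigma^2$ slightly above $\sigma_0^2$ is also a known device; see, for example, \cite{sl}. What we add is the design-dependent position of the variance, together with a cancellation that keeps the constant independent of the fractional power. None of the cited results is used in our proofs.

Section \ref{sc_model} describes the model and the priors, Section \ref{sc_results} states the results, and Section \ref{sc_conclusion} concludes. The proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}

\subsection*{Notations}
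For $\alpha\in(0,1)$ and distributions $P,Q$ with densities $p,q$ relative to a measure $\mu$, the R\'enyi divergence is
\[
D_\alpha(P,Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,{\rm d}\mu\ \ge 0 .
\]
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Model}
Let $P_{\theta,\sigma}$ be the law of $(Y_1,X_1)$ when $Y_1=X_1^\top\theta+\xi_1$ and $\xi_1\sim\mathcal N(0,\sigma^2)$ is independent of $X_1$. The law of $X_1$ is the same for all parameters. We observe $n$ independent draws from $P_{\theta_0,\sigma_0}$, and $\mathbb P$ and $\mathbb E$ refer to this sample. We write $\mathbf X$ for the $n\times d$ design matrix, $Y$ for the response vector, and $\xi=Y-\mathbf X\theta_0$ for the noise vector.

Given the likelihood $L_n$, a prior $\pi$ and $\alpha\in(0,1)$, the fractional posterior is
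\[
\Pi_{n,\alpha}({\rm d}\theta,{\rm d}\sigma)\propto L_n(\theta,\sigma)^\alpha\,\pi({\rm d}\theta,{\rm d}\sigma).
\]
Throughout, $n<d$ and $s^*=\|\theta_0\|_0$. For $\theta_0=0$ the rate in \cite{mai} is undefined, and we cover this case by putting $s^*=1$.

\subsection{Prior specification}
The prior is that of \cite{mai}, namely $\pi=\pi_\theta\otimes\pi_\sigma$ with
\[
\pi_\theta({\rm d}\theta)\propto \mathbf 1\{\|\theta\|_1\le C_1\}\prod_{j=1}^d(\tau^2+\theta_j^2)^{-2}\,{\rm d}\theta,
\qquad \sigma^2\sim IG(a,b).
\]
Here $C_1,\tau,a,b>0$, and $IG(a,b)$ has density $b^av^{-a-1}e^{-b/v}/\Gamma(a)$ on $(0,\infty)$. In \cite{mai}, $b$ is a tuning parameter, which the proof sets equal to $n^{-1/2}$. We allow any value
\[
1/d\le b\le 1 .
\]

\section{Results for fractional posterior}\label{sc_results}

\subsection{Assumptions}
We keep the two assumptions of \cite{mai}, in the same parametrization.

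\begin{assume}\label{as_design}
The covariates satisfy $\mathbb E\|X_1\|_2^2<C_{\rm x}^2<\infty$.
\end{assume}

\begin{assume}\label{as_variance}
The true variance satisfies $0<(2\sigma_{\min})^{-1}<\sigma_0^2<(2\sigma_{\max})^{-1}<\infty$.
\end{assume}

\subsection{Consistency results}
We begin with the bound in expectation, which is Theorem 3.1 of \cite{mai}.

\begin{theorem}\label{thm_expectation}
Let Assumptions \ref{as_design} and \ref{as_variance} hold, let $\tau=1/(C_{\rm x}\sqrt{nd})$, and let $\|\theta_0\|_1\le C_1-2d\tau$. There is a constant $c>0$, depending only on $\sigma_{\min},\sigma_{\max},a$, such that, with
\[
\varepsilon_n=\frac{c\,s^*}{n}\log\left(\frac{C_{\rm x}C_1\sqrt{nd}}{s^*}\right),
\]
we have for every $\alpha\in(0,1)$
\[
\mathbb E\left[\int D_\alpha(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\Pi_{n,\alpha}({\rm d}\theta,{\rm d}\sigma)\right]\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n .
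\]
\end{theorem}

\subsection{Concentration rates}
The main result is the following, which is Theorem 3.2 of \cite{mai}.

\begin{theorem}\label{thm_main}
Under the hypotheses of Theorem \ref{thm_expectation}, and with the same $\varepsilon_n$, we have for all $\alpha,\varepsilon,\eta\in(0,1)$
\[
\mathbb P\left[\int D_\alpha(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\Pi_{n,\alpha}({\rm d}\theta,{\rm d}\sigma)
\le\frac{(\alpha+1)\varepsilon_n+\alpha\sqrt{\frac{\varepsilon_n}{n\eta}}+\frac{\log(1/\varepsilon)}{n}}{1-\alpha}\right]\ge1-\varepsilon-\eta .
\]
\end{theorem}

The proof gives $n\varepsilon_n>1$. As in \cite{ar,mai}, we may therefore take $\eta=1/(n\varepsilon_n)$ and $\varepsilon=e^{-n\varepsilon_n}\le\eta$, which gives the next statement.

\begin{cor}
Under the same hypotheses,
\[
\mathbb P\left[\int D_\alpha(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\Pi_{n,\alpha}({\rm d}\theta,{\rm d}\sigma)\le\frac{2(\alpha+1)}{1-\alpha}\,\varepsilon_n\right]\ge1-\frac2{n\varepsilon_n}.
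\]
\end{cor}

\begin{rmk}\label{rmk_gap}
Under Assumption \ref{as_design} alone, the hypotheses of \cite[Theorem 2.4]{ar} can fail. They require the log-likelihood ratio to have a finite second moment on a set of positive prior mass. Conditionally on $X_1$, the mean of $\log(p_{\theta_0,\sigma_0}/p_{\theta,\sigma})(Y_1,X_1)$ is a constant plus $[X_1^\top(\theta-\theta_0)]^2/(2\sigma^2)$. The variance of this term is missing from the calculation in \cite{mai}. If $X_1=(\zeta,0,\dots,0)^\top$ with $\mathbb E\zeta^2<\infty$ and $\mathbb E\zeta^4=\infty$, that variance is infinite for $\pi$-almost every parameter. Our proof shows that the theorem is nevertheless true for such designs.
\end{rmk}

\begin{rmk}
The proof uses two lemmas. Lemma \ref{lm_lower} bounds the normalizing constant and is the substance of the argument. Lemma \ref{lm_small} only keeps $c$ bounded as $\alpha\to0$. If $\alpha\ge1/d$, it already follows from the fact that a probability is at most one.
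\end{rmk}

\section{Conclusion}\label{sc_conclusion}
The concentration theorem of \cite{mai} and its version in expectation both follow from one inequality, \eqref{eq_master}, which holds sample by sample. The unknown variance helps here: raising it absorbs an unusually large design, and this is why a second moment suffices. We have not addressed the further statements of \cite{mai} on Euclidean losses, misspecification, the regular posterior or spike-and-slab priors.

\appendix
\section{Proofs}\label{sc_proofs}

We work under the hypotheses of Theorem \ref{thm_expectation}. The constant $K$, and the constants implied by $\lesssim$ and $\gtrsim$, depend only on $\sigma_{\min},\sigma_{\max},a$. Put
\[
s=s^*,\qquad M=\frac{C_1}{\tau}=C_{\rm x}C_1\sqrt{nd},\qquad \ell=s\log\frac Ms,\qquad W=\frac{\|\mathbf X\|_F}{C_{\rm x}\sqrt n}.
\]
Then $n\varepsilon_n=c\ell$ and $\mathbb EW^2\le1$. The condition on $\theta_0$ gives $M\ge2d\ge2s$. Hence $e^\ell=(M/s)^s\ge 2^{s-1}M/s\ge M\ge4$. In particular $\ell>1$, and constants and fixed powers of $M$ can be absorbed into a factor $e^{K\ell}$.

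Define
\[
R(\theta,\sigma)=\frac{L_n(\theta,\sigma)}{L_n(\theta_0,\sigma_0)},\qquad
\Delta(\theta,\sigma)=n(1-\alpha)D_\alpha(P_{\theta,\sigma},P_{\theta_0,\sigma_0}),\qquad
Z=\int R^\alpha\,{\rm d}\pi .
\]
The integral $Z$ is finite because $\sigma^{-\alpha n}$ is $\pi$-integrable, and ${\rm d}\Pi_{n,\alpha}=Z^{-1}R^\alpha\,{\rm d}\pi$. By independence and the definition of $D_\alpha$,
\begin{equation}\label{eq_identity}
\mathbb E\big[R(\theta,\sigma)^\alpha\big]=e^{-\Delta(\theta,\sigma)} .
\end{equation}

\subsection{Proofs for Section \ref{sc_results}}

\begin{proof}[\bf Proof of Theorems \ref{thm_expectation} and \ref{thm_main}]
Lemmas \ref{lm_lower} and \ref{lm_small} below give a constant $K\ge1$ such that
\[
Z\ge\alpha^ae^{-K(\ell+\alpha W)}\qquad\text{and}\qquad\pi(\Delta>1)\le\alpha^ae^{K\ell}.
\]
Put
\[
N=\alpha^{-a}e^{-K\ell}\int_{\{\Delta>1\}}e^{\Delta}R^\alpha\,{\rm d}\pi .
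\]
The second bound, \eqref{eq_identity} and Tonelli's theorem give $\mathbb EN\le1$. By the first bound,
\[
\int e^\Delta\,{\rm d}\Pi_{n,\alpha}\le e+\frac{\alpha^ae^{K\ell}N}{Z}\le(1+N)\,e^{2K\ell+K\alpha W}.
\]
Jensen's inequality therefore yields
\begin{equation}\label{eq_master}
\int\Delta\,{\rm d}\Pi_{n,\alpha}\le2K\ell+K\alpha W+\log(1+N).
\end{equation}

Take $c=3K^2$. The right side of \eqref{eq_master} has expectation at most $2K\ell+K\alpha+1\le(1+\alpha)c\ell$. Dividing by $n(1-\alpha)$ proves Theorem \ref{thm_expectation}.

By Markov's inequality, $1+N\le2/\varepsilon$ and $W^2\le1/\eta$ hold together with probability at least $1-\varepsilon-\eta$. On this event, \eqref{eq_master} gives
\[
\int\Delta\,{\rm d}\Pi_{n,\alpha}\le3K\ell+\frac{K\alpha}{\sqrt\eta}+\log\frac1\varepsilon
\le n\varepsilon_n+\alpha\sqrt{\frac{n\varepsilon_n}{\eta}}+\log\frac1\varepsilon .
\]
Dividing by $n(1-\alpha)$ proves Theorem \ref{thm_main}.
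\end{proof}

\subsection{Useful lemmas}

\begin{lemma}\label{lm_lower}
For every data set, $Z\ge\alpha^ae^{-K(\ell+\alpha W)}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_lower}]
Fix the data, and write $\theta=\theta_0+\tau u$ and $\sigma^2=\sigma_0^2e^y$. We restrict the integral defining $Z$ to $u\in A$ and $y\in J$, where
\begin{align*}
A&=\big\{u\in\mathbb R^d:\ \|u\|_2^2\le4d,\quad\|\mathbf Xu\|_2^2\le4\|\mathbf X\|_F^2,\quad\xi^\top\mathbf Xu\ge0\big\},\\
J&=\big\{y\in\mathbb R:\ 0\le y-\log(1+W/n)\le1/n\big\}.
\end{align*}

\emph{The likelihood.} For $u\in A$,
\[
\|\xi-\tau\mathbf Xu\|_2^2\le\|\xi\|_2^2+4\tau^2\|\mathbf X\|_F^2=\|\xi\|_2^2+4W^2/d .
\]
For $y\in J$ we have $0\le ny\le W+1$ and $We^{-y}\le n<d$. Thus, on $A\times J$,
\begin{equation}\label{eq_likelihood}
\log R=-\frac{ny}2-\frac{e^{-y}\|\xi-\tau\mathbf Xu\|_2^2-\|\xi\|_2^2}{2\sigma_0^2}\ge-\frac{W+1}2-\frac{2W}{\sigma_0^2}.
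\end{equation}

\emph{The prior mass of $A$.} Let $h$ be the probability density on $\mathbb R^d$ proportional to $\prod_j(1+u_j^2)^{-2}$. Under $h$ the coordinates are independent Student $t_3$ variables divided by $\sqrt3$, so they have mean zero and variance one. By Markov's inequality, each of the first two conditions defining $A$ fails with $h$-probability at most $1/4$. These two conditions, and $h$ itself, are invariant under $u\mapsto-u$. The third condition therefore retains at least half of the remaining mass, and $\int_Ah\ge1/4$.

Let $t=\theta_0/\tau$, so that $\|t\|_1\le M-2d$. We have $1+(u_j+t_j)^2\le(1+u_j^2)(1+|t_j|)^2$, and $t$ has at most $s$ nonzero entries. By the arithmetic--geometric mean inequality,
\[
\frac{h(t+u)}{h(u)}\ge\prod_{j=1}^d(1+|t_j|)^{-4}\ge\left(\frac{s+\|t\|_1}{s}\right)^{-4s}\ge e^{-4\ell}.
\]
For $u\in A$ we have $\|u\|_1\le\sqrt d\,\|u\|_2\le2d$, so $t+u$ lies in the $\ell_1$-ball of radius $M$. The prior law of $\theta/\tau$ is $h$ conditioned on this ball, so its density there is at least $h$. Hence
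\begin{equation}\label{eq_massA}
\pi_\theta(u\in A)\ge\int_Ah(t+u)\,{\rm d}u\ge\tfrac14e^{-4\ell}.
\end{equation}

\emph{The prior mass of $J$.} Since $1/M\le b\le1$, the prior density of $y$ satisfies, for $y\ge0$,
\[
\frac{(b/\sigma_0^2)^a}{\Gamma(a)}\exp\left(-ay-\frac{be^{-y}}{\sigma_0^2}\right)\gtrsim M^{-a}e^{-ay}.
\]
The interval $J$ has length $1/n\ge1/M$, and $\alpha(1+W/n)\le1+\alpha W\le e^{\alpha W}$. Hence
\begin{equation}\label{eq_massJ}
\pi_\sigma(y\in J)\gtrsim M^{-a-1}(1+W/n)^{-a}\ge M^{-a-1}\alpha^ae^{-a\alpha W}.
\end{equation}

Finally, $Z\ge\pi_\theta(u\in A)\,\pi_\sigma(y\in J)\,\inf_{A\times J}R^\alpha$. Inserting \eqref{eq_likelihood}, \eqref{eq_massA} and \eqref{eq_massJ} proves the lemma.
\end{proof}

\begin{lemma}\label{lm_small}
We have $\pi(\Delta>1)\le\alpha^ae^{K\ell}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_small}]
Under the prior, $\|\theta-\theta_0\|_2\le2C_1$, and $g=b/\sigma^2$ has the ${\rm Gamma}(a,1)$ law. By \eqref{eq_identity} and Jensen's inequality,
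\begin{align*}
\Delta\le-\alpha\,\mathbb E\log R
&=\frac{\alpha n}2\left(\log\frac{\sigma^2}{\sigma_0^2}-1+\frac{\sigma_0^2+\mathbb E\big[(X_1^\top(\theta-\theta_0))^2\big]}{\sigma^2}\right)\\
&\le\frac{\alpha n}2\left(\frac{b}{\sigma_0^2\,g}+\frac{\sigma_0^2+4C_{\rm x}^2C_1^2}{b}\,g\right)
\lesssim\alpha M^2\max(g,1/g).
\end{align*}
The last step uses $1/d\le b\le1$, $nd\le M^2$ and $ndC_{\rm x}^2C_1^2=M^2$. For $x>0$, bounding the gamma density by $g^{a-1}/\Gamma(a)$ gives $\pi(1/g>x)\lesssim x^{-a}$. Markov's inequality for $g^a$ gives $\pi(g>x)\lesssim x^{-a}$. Consequently $\pi(\Delta>1)\lesssim(\alpha M^2)^a$, which proves the lemma.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ar}
P.~Alquier and J.~Ridgway.
Concentration of tempered posteriors and of their variational approximations.
\emph{Ann. Statist.} 48(3):1475--1497, 2020.

\bibitem{bpy}
A.~Bhattacharya, D.~Pati and Y.~Yang.
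Bayesian fractional posteriors.
\emph{Ann. Statist.} 47(1):39--66, 2019.

\bibitem{csv}
I.~Castillo, J.~Schmidt-Hieber and A.~van der Vaart.
Bayesian linear regression with sparse priors.
\emph{Ann. Statist.} 43(5):1986--2018, 2015.

\bibitem{dt}
A.~S. Dalalyan and A.~B. Tsybakov.
Mirror averaging with sparsity priors.
\emph{Bernoulli} 18(3):914--944, 2012.

\bibitem{ka}
E.~M. Khribch and P.~Alquier.
Convergence of statistical estimators via mutual information bounds.
arXiv:2412.18539.

\bibitem{mai}
T.~T. Mai.
Adaptive posterior concentration rates for sparse high-dimensional linear regression with random design and unknown error variance.
arXiv preprint, May 2024. Our numbering and comments refer to this version.

\bibitem{nwa}
H.~D. Nguyen, J.~Westerhout and J.~Arbel.
Sieve-free ReLU Bayesian priors with near-minimax posterior contraction.
arXiv:2610.23308, 2026.

\bibitem{sl}
Q.~Song and F.~Liang.
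Nearly optimal Bayesian shrinkage for high dimensional regression.
arXiv:1712.08964.

\bibitem{walker}
S.~Walker and N.~L. Hjort.
On Bayesian consistency.
\emph{J. R. Stat. Soc. Ser. B} 63(4):811--821, 2001.

\bibitem{zhang}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation.
\emph{Ann. Statist.} 34(5):2180--2210, 2006.

\end{thebibliography}

\end{document}
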